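# The Function of a Transformer Determines Its Attention: Invariance of Temporal Coupling at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Li measure the complexity of a sequence-to-sequence target by the singular values of its temporal coupling, the score function in an attention representation of the target. Such representations are not unique, so it has been unclear whether the coupling is a property of the target at all. We prove that it is, for softmax Transformers of any depth with real-analytic token-wise maps.

Suppose two such Transformers agree at infinitely many sequence lengths. Then every query-dependent attention pattern that matters in one also occurs in the other, on every input, up to rescaling rows and columns. More strongly, the two models remain equal under arbitrary matching edits of these patterns. They may differ in depth, width, number of heads and activation, and no genericity is assumed.

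For fixed architectures with bounded weights, one sufficiently large length is enough, and the result is Hölder stable. This gives an inverse approximation estimate that bounds the singular values of the target's couplings by the approximation error. We also show that, for exact representation, none of head dimension, total head count and depth can be replaced by other resources.

## 1 Introduction

The Transformer [1] is the standard architecture for sequence modeling, and its attention matrices are the usual starting point for explaining what it does. Jiang and Li [2] made them the basis of an approximation theory. They write a target as

$$H_t(\boldsymbol x)=F\Big(\sum_{s=1}^\tau \operatorname{softmax}[\rho(x(t),x(\cdot))](s)\,f(x(s))\Big)$$

and estimate the error of a one-layer Transformer by the singular values of the *temporal coupling* $\rho$. In experiments, they infer these singular values from the attention scores of trained deep models.

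This raises two questions. Is the coupling determined by the target? And must a model that approximates the target well reproduce its coupling?

At a fixed length and unrestricted width, the answers are negative. The representation theorem of [2] writes every continuous target with the same $\rho$, using a value dimension proportional to $\tau$. Proposition B.1 of [2] gives some partial invariants of one-head representations, and the authors observe more invariance in experiments than they can prove.

We answer both questions positively when the length is not tied to the width. Our contributions are as follows.

1. We prove that two analytic Transformers computing the same function have the same essential couplings, and respond identically to all admissible edits of their attention scores (Theorem 4.1 and Corollary 4.2). Thus the input-output map determines both the attention patterns and the effects of intervening on them.
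2. We derive an inverse approximation estimate at a single length. Error $\varepsilon$ forces the couplings of the model to lie within $C\varepsilon^\gamma$ of those of the target (Theorem 4.5).
3. We obtain strict hierarchies for exact representation in head dimension, head count and depth, with no bound on any other resource (Section 6).

## 2 Related work

We first review approximation results. Universality at a fixed length is proved in [3, 4], and uniformly in the length in [5]. Approximation rates appear in [2, 6, 7]. Quantitative lower bounds are known for one layer [8, 9, 10] and for finite-precision decoders [11]. Our separations concern exact representation and give no comparable size bounds, but they allow any depth, width and precision. Inverse theorems for recurrent networks are proved in [12, 13].

Attention weights need not be determined by the output on a single input [14, 15]. Over a finite alphabet, very different patterns can solve the same task [16]. Attention knockout is a common interpretability tool [17], and Méloux et al. [18] ask whether mechanistic explanations are identifiable.

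The closest positive results concern the weights of a specified architecture, in the tradition of Fefferman [19]. They treat one attention layer [20, 21], unnormalized attention [22] and, in recent work of Konda, deep normalized attention and LLaMA-style decoders [23, 24]. The last includes rotary encodings, which we do not treat. In our setting the token-wise maps are arbitrary analytic functions and the two architectures may differ, so there are no weights to compare. To our knowledge, invariance of attention patterns and of their edits has not been proved in this generality.

Several ingredients are borrowed. Weighted tokens come from the measure-theoretic view of attention, as in [5]. The column rescaling in Section 5 is classical for weighted means [25]. Our transcendence argument rests on Ax's theorem [26]. Expansion over trees and unrolling of a computation into levels are familiar from the analysis of message passing.

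## 3 Sequence modeling as an inverse problem

**Motivation of inverse results.** A Jackson-type theorem says that a target with a certain structure can be approximated well. An inverse, or Bernstein-type, theorem deduces the structure from good approximation. For the Transformer, the proposed structure belongs to a representation of the target. We must therefore first decide which parts of a representation are determined by the function.

**The Transformer hypothesis space.** A Transformer $T$ has heads $j=1,\dots,J$. Head $j$ has an open convex value set $V_j\subset\mathbb R^{n_j}$. Write $Z_j=\mathbb R^d\times V_1\times\dots\times V_j$. The model consists of real-analytic maps

$$q_j,k_j:Z_{j-1}\to\mathbb R^{m_j},\qquad f_j:Z_{j-1}\to V_j,\qquad F:Z_J\to\mathbb R .$$

We call $m_j$ the head dimension. For an input $\boldsymbol x\in(\mathbb R^d)^\tau$ of any length, set $z_0(t)=x(t)$ and

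$$
\begin{aligned}
\rho_j(t,s)&=\langle q_j(z_{j-1}(t)),\,k_j(z_{j-1}(s))\rangle,\\
a_j(t)&=\sum_{s=1}^\tau\operatorname{softmax}[\rho_j(t,\cdot)](s)\,f_j(z_{j-1}(s)),\\
z_j(t)&=(z_{j-1}(t),a_j(t)).
\end{aligned}\tag{1}
$$

The output is $H_t(\boldsymbol x)=F(z_J(t))$. Vector outputs are treated coordinate by coordinate. The model has depth at most $L$ if its heads split into $L$ consecutive groups, with no head reading an output of its own group.

In a standard Transformer, the residual stream at a position is a function of the input token and the earlier head outputs there. Hence (1) includes residual connections, layer normalization with a positive stabilizing constant, and feed-forward networks with GELU, SwiGLU, sigmoid or tanh. It does not include ReLU.

**Agreement and position encodings.** Two Transformers $T,\hat T$ *agree at length $\tau$* if their outputs coincide on a set of positive measure in $(\mathbb R^d)^\tau$. By analyticity, they then coincide on all inputs of that length. This covers the position-encoded input spaces $\mathcal I^{(1)}\times\dots\times\mathcal I^{(\tau)}$ of [2] whenever the sets $\mathcal I^{(s)}$ have nonempty interior.

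## 4 Invariance results

We first define the invariant part of an attention matrix and the edits to be considered. We then state the invariance theorem and its stable version.

**Temporal couplings.** Let $P=I-\tau^{-1}\mathbf 1\mathbf 1^\top$. The *coupling* of head $j$ is the map

$$\boldsymbol x\mapsto\rho_j^\circ(\boldsymbol x)=P\rho_jP .$$

It can be read from the attention matrix $A$ as $P(\log A)P$, with the logarithm taken entrywise. Two attention matrices have the same coupling exactly when they differ by positive rescalings of rows and columns.

Two heads, of the same or of different Transformers, are *equivalent* if their couplings coincide on all inputs of all lengths. A head is *trivial* if its coupling is always zero, that is, if its attention weights never depend on the query position.

**Edits of the attention scores.** An *edit* $\Delta$ assigns a real $\tau\times\tau$ matrix $\Delta_j$ to each head. The edited run uses $\rho_j+\Delta_j$ inside the softmax in (1) and recomputes all later states and scores. Its output is $H^\Delta$. An edit is *admissible* if equivalent heads receive the same matrix and trivial heads receive zero. Masks and knockouts arise as limits of edits.

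### 4.1 The invariance theorem

**Theorem 4.1 (Invariance under edits).** *Suppose $T$ and $\hat T$ agree at infinitely many lengths. Then, for every input $\boldsymbol x$ of any length and every edit $\Delta$ that is admissible for the heads of $T$ and $\hat T$ taken together,*

$$H^\Delta(\boldsymbol x)=\hat H^\Delta(\boldsymbol x).$$

*Moreover, in the edited run, equivalent heads still have equal matrices $P\rho_jP$, and trivial heads still have $P\rho_jP=0$.*

The proof is in Appendix A. We treat token multiplicities as continuous masses and expand the output in them. The coefficients are sums over forests whose edges carry exponentials of attention scores. By Ax's theorem, token-wise maps cannot produce cancellations between forests that carry different couplings. Hence an identity between two models splits into separate identities, each of which an edit merely rescales. A last step recovers the directions of the edges.

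Call a class of equivalent nontrivial heads of $T$ *essential* if, on some input, two admissible edits of $T$ that differ only on this class give different outputs. Its coupling is then an *essential coupling*.

**Corollary 4.2 (Invariance of couplings).** *If $T$ and $\hat T$ agree at infinitely many lengths, they have the same essential couplings.*

In particular, let $\rho$ be the score matrix of an essential head of $T$. Then $\hat T$ has a head whose score matrix $\hat\rho$ satisfies, on every input,

$$\sigma_k(\hat\rho)\ge\sigma_k(\hat\rho^\circ)=\sigma_k(\rho^\circ)\ge\sigma_{k+2}(\rho),$$

where $\sigma_k$ denotes the $k$-th singular value. No change of analytic representation, at any depth, improves the singular value decay by more than a shift of two indices.

Some edits can be applied without matching heads first. An *edit rule* is any map $\mathcal E$ on $\tau\times\tau$ matrices with $\mathcal E(0)=0$. Let $H^{\mathcal E}$ be the output when each head in turn receives $\Delta_j=\mathcal E(P\rho_jP)$, computed in the current run.

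**Corollary 4.3 (Edit rules act on functions).** *If $T$ and $\hat T$ agree at infinitely many lengths, then $H^{\mathcal E}=\hat H^{\mathcal E}$ for every edit rule.*

For example, truncating the singular value decomposition of every coupling is a well-defined operation on the target itself. It is the per-input analogue of the truncation used in [2].

### 4.2 Inverse approximation estimates

An *architecture* is a Transformer with $V_j=\mathbb R^{n_j}$ whose maps are jointly analytic in their arguments and in a finite vector of real weights.

**Proposition 4.4 (One length suffices).** *Agreement at one length $\tau$ implies agreement at all lengths in each of the following cases.*

*(a) Both models have depth one, and $\tau>N:=\sum_j(n_j+1)$, summed over the heads of both.*

*(b) The models come from two fixed architectures, their weights are bounded by $B$, and $\tau\ge\tau_0(B)$. Here $\tau_0(B)$ depends only on $B$ and the architectures.*

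Call $T$ *irredundant* if its heads are nontrivial, pairwise inequivalent and essential. Let $\mathcal X\subset(\mathbb R^d)^\tau$ be a product of closed cubes. As in [2], we measure the error by

$$\varepsilon=\int_{\mathcal X}\sum_{t=1}^\tau|H_t(\boldsymbol x)-\hat H_t(\boldsymbol x)|\,d\boldsymbol x .$$

**Theorem 4.5 (Inverse approximation estimate).** *Fix two architectures, a weight bound $B$, a length $\tau\ge\tau_0(B+1)$ and the set $\mathcal X$. There is $\gamma>0$ with the following properties, for all weights bounded by $B$.*

*(a) For each $\Lambda$ there is $C$ such that every $\Lambda$-Lipschitz edit rule satisfies*

$$\sup_{\boldsymbol x\in\mathcal X}\|H^{\mathcal E}(\boldsymbol x)-\hat H^{\mathcal E}(\boldsymbol x)\|_\infty\le C\varepsilon^\gamma .$$

*(b) Let the weights of $T$ range over a compact set on which $T$ is irredundant. There are $C,\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$, some injection $\iota$ from the heads of $T$ to those of $\hat T$ satisfies*

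$$\max_j\sup_{\boldsymbol x\in\mathcal X}\|\rho_j^\circ(\boldsymbol x)-\hat\rho^\circ_{\iota(j)}(\boldsymbol x)\|_{\rm op}\le C\varepsilon^\gamma .$$

*In particular, if the heads of $\hat T$ have dimension at most $m_h$, then*

$$\max_j\sup_{\boldsymbol x\in\mathcal X}\sigma_{m_h+1}(\rho_j^\circ(\boldsymbol x))\le C\varepsilon^\gamma .$$

Part (b) runs in the direction opposite to the Jackson-type estimate of [2]. Under its hypotheses, it also justifies reading the singular values of a target from an accurate model.

A qualitative version allows the feed-forward networks to grow. Call a sequence $\hat T_n$ *stable* if the following two conditions hold.

- The number and dimensions of the heads are fixed, with $V_j=\mathbb R^{n_j}$.
- Every compact set has a complex neighborhood on which the token-wise maps extend holomorphically, with a bound independent of $n$.

One-hidden-layer sigmoid networks of any width qualify, if their inner weights and the $\ell^1$ norms of their outer weights are bounded.

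**Proposition 4.6.** *Let $\hat T_n$ be stable, let $\tau_n\to\infty$, and suppose that $\sup\|H-\hat H_n\|_\infty\to0$, with the supremum over $([0,1]^d)^{\tau_n}$. Then every essential coupling $\rho^\circ$ of $T$ satisfies*

$$\min_j\sup|\rho^\circ-\hat\rho^\circ_{n,j}|\to0 .$$

*This supremum is over all entries and all inputs of all lengths with tokens in $[0,1]^d$.*

The corollaries and the results of this subsection are proved in Appendix B.

## 5 Demonstrations of sharpness

The following examples explain the restrictions in our statements. From the second example on, $d=1$, and $u,v$ denote the query and key tokens.

**Column rescalings cannot be identified.** Let $g$ be analytic on $Z_{j-1}$. Append $1$ to $q_j$ and $g$ to $k_j$. Replace $f_j$ by $e^{-g}(f_j,1)$, which lies in the open convex cone $\{(a,y):y>0,\ a/y\in V_j\}$, and let later maps read $a/y$. The function is unchanged, while attention column $s$ is rescaled by $e^{g(z_{j-1}(s))}$. So the most attended token is not an invariant.

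**Trivial heads cannot be edited.** Averaging uniformly once and twice gives the same function. After a common edit with attention matrix $A$, the outputs are $A\boldsymbol x$ and $A^2\boldsymbol x$.

**The length must grow with the width.** Let a uniform head compute the moments $\mu_1,\dots,\mu_{2\ell}$ of the input, and put $\mu_0=1$. Multiply the output of a head with score $uv$ and value $v$ by $\det(\mu_{a+b})_{0\le a,b\le\ell}$. This head is essential, yet the model agrees with zero at all lengths up to $\ell$. Since $N=2\ell+3$, Proposition 4.4(a) is asymptotically sharp within a factor of two.

**Smoothness is not enough.** Take smooth, non-affine $q_\pm$ with $q_+(u)=u$ for $u\ge-1$ and $q_-(u)=u$ for $u\le1$. A partition of unity in $u$ pastes the heads with scores $q_\pm(u)v$ into the head with score $uv$. Neither is equivalent to it.

**Finite head dimension is needed.** The head with score $\log(1+e^{u+v})$ and value $v$ is computed from a uniform head with values $(v,ve^v,e^v)$.

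**The exponent depends on the architecture.** Combine $h$ heads with scores $(1+i\eta)uv$ and value $v$, using coefficients $(-1)^{i-1}\binom hi$ for $i=1,\dots,h$. By the finite difference formula, this approximates the head with score $uv$ to within $O(\eta^h)$. Every coupling differs from the target's by order $\eta$. Hence $\gamma\le1/h$ for this pair of architectures.

## 6 Comparison between architectures

We now compare what different architectures can represent. A Transformer *represents* a target if they agree at infinitely many lengths. Proofs are in Appendix C.

### 6.1 Head dimension, head count and depth

Let $A_c(\boldsymbol x)$ be the attention matrix with scores $c\langle x(t),x(s)\rangle$.

**Proposition 6.1.** *Each statement holds with no bound on the resources that it does not mention.*

*(a) Every Transformer representing the first coordinate of $A_1(\boldsymbol x)\boldsymbol x$ has a head of dimension at least $d$.*

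*(b) For $d=1$, every Transformer representing $\sum_{c=1}^hA_c(\boldsymbol x)\boldsymbol x$ has at least $h$ heads in total.*

*(c) For $d=1$, every Transformer representing $A_1(\boldsymbol x)^L\boldsymbol x$ has depth at least $L$.*

The defining formulas attain all three bounds. This contrasts with approximation, where growing depth alone gives universality [5].

### 6.2 Causal masks

The masked version of a Transformer restricts each softmax to $s\le t$.

**Proposition 6.2.** *Suppose no head of $T$ or $\hat T$ is trivial. Their masked versions agree at infinitely many lengths if and only if their unmasked versions do. In that case, the conclusions of Theorem 4.1 also hold for masked runs.*

## 7 Conclusion

For analytic softmax Transformers, the essential temporal couplings belong to the target, and so do the effects of editing them. This gives the low-rank structure of [2] an intrinsic meaning at every depth, and it yields an inverse approximation estimate.

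The results have limits. The constants $\tau_0$, $C$ and $\gamma$ are not effective, so Theorem 4.5 gives no rate as the architecture grows. We also need inputs that fill a set of positive measure, which excludes finite vocabularies. Effective constants, rotary encodings and a local version for ReLU networks remain open.

## Appendix A. Proof of Theorem 4.1

List the heads of $T$ and then those of $\hat T$ as heads $1,\dots,J$ of a single model, each reading only the coordinates of its own Transformer. Write $z=z_J$. Add a dummy head $0$ with $\rho_0=0$ and $\Delta_0=0$, so that trivial means equivalent to head $0$.

### A.1 Weighted runs and laws

Give the tokens masses $p_s\ge0$, not all zero, and set

$$a_j(t)=\frac{\sum_sp_s\,e^{\rho_j(t,s)+\Delta_j(t,s)}f_j(z_{j-1}(s))}{\sum_sp_s\,e^{\rho_j(t,s)+\Delta_j(t,s)}} .\tag{2}$$

Induction on $j$ gives four properties.

- **(W1)** The states are analytic in $(\boldsymbol x,p,\Delta)$, including near points where some masses vanish. Scaling all masses changes no state.
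- **(W2)** A token of mass zero has a state but affects no other token.
- **(W3)** Splitting a token into copies changes no state, if the copies share its mass and inherit its rows and columns in every $\Delta_j$.
- **(W4)** If the tokens lie in a compact set, the states lie in a compact subset of $Z_J$ that does not depend on the length, masses or edit.

For (W1), the denominator is positive and $V_j$ is open. For (W4), the convex hull of a compact subset of $V_j$ is a compact subset of $V_j$.

A *law* is a function $G:Z_J^k\to\mathbb R$ with two properties. First, it is a finite sum of products of analytic functions of one state each. Second, $G(z(t_1),\dots,z(t_k))=0$ for all indices in every unedited weighted run.

It suffices to check the second property for unit masses at infinitely many lengths $\tau$. Indeed, (W3) then gives it for all positive integer masses with such a sum $\tau$. After normalization these masses are dense in the simplex, and (W1) applies.

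A matrix $S$ satisfies $PSP=0$ exactly when all its *cross differences*

$$S(t,s)-S(t,s')-S(t',s)+S(t',s')$$

vanish. So the cross difference of $\rho_i-\rho_j$ is a law whenever heads $i$ and $j$ are equivalent. By hypothesis, $F-\hat F$ is also a law. Theorem 4.1 therefore follows from the next statement, which occupies the rest of this appendix.

**Proposition A.1.** *Every law holds in every run with an admissible edit.*

### A.2 Independence of exponentials

Let $\mathcal R_n$ be the ring of finite sums of products $g_1(y_1)\cdots g_n(y_n)$, with each $g_i$ analytic on $\mathbb R^d$. It has no zero divisors and is closed under partial derivatives. Call an element *additive* if it has the form $\sum_ig_i(y_i)$.

We use Ax's theorem [26] in the following form. *If $\phi_1,\dots,\phi_r\in\mathbb C[[\eta]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(\phi_1,\dots,\phi_r,e^{\phi_1},\dots,e^{\phi_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

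**Lemma A.2.** *If $E_1,\dots,E_m\in\mathcal R_n$ have pairwise non-additive differences, then $e^{E_1},\dots,e^{E_m}$ are linearly independent over $\mathcal R_n$.*

*Proof.* Suppose not, and take a nontrivial relation $\sum_lC_le^{E_l}=0$ with as few nonzero coefficients as possible. There are at least two, say $C_1$ and $C_2$.

For a partial derivative $\partial$, put $C_l'=\partial C_l+C_l\,\partial E_l$. Differentiating the relation and eliminating its first term gives

$$\sum_{l\ge2}(C_1C_l'-C_lC_1')\,e^{E_l}=0 .$$

By minimality, $C_1C_2'=C_2C_1'$ for every $\partial$. Thus $C_2e^{E_2}/(C_1e^{E_1})$ is locally constant where $C_1\ne0$.

Put $E=E_2-E_1$. Since $E$ is not additive, there are scalar coordinates $\xi,\eta$ of two different tokens with $\partial_\xi\partial_\eta E\not\equiv0$. Choose a point where $C_1C_2\,\partial_\xi\partial_\eta E\ne0$. Translate it to the origin and freeze all other coordinates. Near the origin, for a constant $c$,

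$$e^{E(\xi,\eta)}=c\,C_1(\xi,\eta)/C_2(\xi,\eta).$$

Each of $E,C_1,C_2$ is a finite sum of products of a function of $\xi$ and a function of $\eta$. The Taylor series of these finitely many functions of $\eta$ generate a field $K$ over $\mathbb C$ of finite transcendence degree. For every small $\xi$, both $E(\xi,\cdot)$ and $e^{E(\xi,\cdot)}$ lie in $K$.

The continuous function $\xi\mapsto\partial_\eta E(\xi,0)$ is not constant near $0$. So, for any $r$, there are small $\xi_1,\dots,\xi_r$ at which its values are linearly independent over $\mathbb Q$. The series $\phi_l=E(\xi_l,\cdot)-E(\xi_l,0)$ are then linearly independent over $\mathbb Q$, and $\phi_l,e^{\phi_l}\in K$. For large $r$ this contradicts Ax's theorem. ∎

### A.3 A reference context

Given a finite list of weighted *reference tokens*, let $\zeta_j(u)$ be the unedited state of an additional token $u$ of mass zero. Define

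$$R_j(u,v)=\langle q_j(\zeta_{j-1}(u)),\,k_j(\zeta_{j-1}(v))\rangle\in\mathcal R_2,\qquad R_0=0 .$$

**Lemma A.3.** *There are reference tokens with positive masses such that, for $0\le i,j\le J$, if $R_i-R_j$ is additive then heads $i$ and $j$ are equivalent.*

*Proof.* For each inequivalent pair, choose an input and four positions at which the cross difference of $\rho_i-\rho_j$ is nonzero. Concatenate these inputs to form the reference list.

Each chosen cross difference is an analytic function of the masses. By (W2), it is nonzero when its own input has unit masses and all other tokens have mass zero. So none of these finitely many functions vanishes identically on the positive orthant, and some positive masses make all of them nonzero.

By (W3), these numbers are cross differences of the functions $R_i-R_j$. An additive function has no nonzero cross difference. ∎

Fix this reference context from now on.

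### A.4 The forest expansion

Add *new tokens* $y_1,\dots,y_n$ with masses $p_1,\dots,p_n$ to the reference context. Allow arbitrary edits between new tokens, and zero edits on every pair involving a reference token. We expand in $p$ at $p=0$, with coefficients that are functions of $y$ and $\Delta$.

An *edge* $e=(i,s,j)$ goes from new token $i$ to new token $s$ and is labeled by head $j$. Its weight is

$$w_e=\exp\big(R_j(y_i,y_s)+\Delta_j(i,s)\big).$$

A *forest* is a set of edges with no directed cycle or loop, in which each vertex has at most one incoming edge. In a forest, any two vertices are joined by at most one edge.

**Lemma A.4.** *Evaluate a law $G$ at the first $k$ new tokens. The coefficient of $p_{k+1}\cdots p_n$ is*

$$\sum_\Gamma C_\Gamma(y)\prod_{e\in\Gamma}w_e,\tag{3}$$

*where $\Gamma$ ranges over forests on $[n]$, and each $C_\Gamma\in\mathcal R_n$ is independent of $\Delta$.*

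*Proof.* For $I\subset[n]$, an *$I$-term* is a product

$$C(y)\prod_{s\in S}p_s\prod_{e\in\Gamma}w_e ,$$

where $C\in\mathcal R_n$, $S\subset[n]\setminus I$, and $\Gamma$ is a forest whose edges start in $I\cup S$ and end in $S$. Let $\mathfrak a_I$ be the ideal generated by all $p_s^2$ and by the $p_i$ with $i\in I$. Let $\mathcal T_I$ consist of the power series in $p$ that equal a finite sum of $I$-terms modulo $\mathfrak a_I$. We need three facts.

(i) *$\mathcal T_I$ is a ring containing $\mathcal T_{I'}$ for every $I'\subset I$.* An $I'$-term is either an $I$-term or lies in $\mathfrak a_I$. A product of two $I$-terms lies in $\mathfrak a_I$ unless their sets $S,S'$ are disjoint. In that case their edges form a forest, because no edge enters $I$ and none joins $S$ to $S'$.

(ii) *A power series with coefficients in $\mathcal R_n$, evaluated at elements of $\mathcal T_I$ without constant terms, lies in $\mathcal T_I$.* Indeed, every monomial in $p$ of degree greater than $n$ lies in $\mathfrak a_I$.

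(iii) *We have $p_s\mathcal T_{\{s\}}\subset\mathcal T_\emptyset$, and $p_sw_{(i,s,j)}\mathcal T_{\{i,s\}}\subset\mathcal T_{\{i\}}$ for $i\ne s$.* Multiplication by $p_s$ turns multiples of $p_s$ into multiples of $p_s^2$, and it adds $s$ to $S$. The added edge keeps the graph a forest, since neither $i$ nor $s$ had an incoming edge.

We claim that the coordinates of $z_j$ lie in $\mathcal T_\emptyset$ at a reference token and in $\mathcal T_{\{i\}}$ at new token $i$. Their values at $p=0$ are a constant and $\zeta_j(y_i)$, respectively. The claim is clear for $j=0$. Assume it for $j-1$.

Consider an analytic function of the states $z_{j-1}$ of reference tokens and of one new token $i$. Its Taylor coefficients at the values for $p=0$ depend on $y_i$ alone. So it lies in $\mathcal T_{\{i\}}$ by (ii), and in $\mathcal T_\emptyset$ if no new token is involved. The summands in the numerator and denominator of (2) are therefore as follows.

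| Query | Key | The summand lies in |
|---|---|---|
| reference | reference | $\mathcal T_\emptyset$ |
| reference | new $s$ | $p_s\mathcal T_{\{s\}}\subset\mathcal T_\emptyset$ |
| new $i$ | reference | $\mathcal T_{\{i\}}$ |
| new $i$ | new $i$ | $\mathfrak a_{\{i\}}$ |
| new $i$ | new $s\ne i$ | $p_sw_{(i,s,j)}\mathcal T_{\{i,s\}}\subset\mathcal T_{\{i\}}$ |

For the last row, $\rho_j(i,s)$ is a finite sum of products of a query coordinate and a key coordinate. Hence $\rho_j(i,s)-R_j(y_i,y_s)$ lies in $\mathcal T_{\{i,s\}}$ and has no constant term. By (ii), its exponential lies in $\mathcal T_{\{i,s\}}$.

The constant term of the denominator is a positive constant or a positive analytic function of $y_i$. By (ii), its reciprocal lies in the same ring as the denominator. This proves the claim.

Since $G$ is a finite sum of products of functions of single states, its value lies in $\mathcal T_{[k]}$. Taking the stated coefficient gives (3). ∎

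### A.5 Balanced edits

Write $R^\top(u,v)=R(v,u)$. Let $\mathcal S$ be the finite set of classes $[R_j]$ and $[R_j^\top]$, for $0\le j\le J$, modulo additive functions. Transposition acts on $\mathcal S$. An edit is *balanced* if $\Delta_j=D([R_j])$ for a matrix-valued map $D$ on $\mathcal S$ satisfying

$$D(0)=0,\qquad D(c^\top)=D(c)^\top .$$

**Lemma A.5.** *Every law holds in every weighted run with a balanced edit.*

*Proof.* We first show that (3) vanishes when the edit on the new tokens is balanced. Put

$$E_\Gamma=\sum_{(i,s,j)\in\Gamma}R_j(y_i,y_s).$$

Since $G$ is a law, (3) vanishes for $\Delta=0$. Thus $\sum_\Gamma C_\Gamma e^{E_\Gamma}=0$ for all $y$. Group the forests by the class of $E_\Gamma$ modulo additive functions. The exponential of an additive function lies in $\mathcal R_n$. Lemma A.2 therefore shows that the sum over each group vanishes.

For $i<s$, define

$$c_\Gamma(i,s)=\begin{cases}[R_j]&\text{if }(i,s,j)\in\Gamma,\\ [R_j^\top]&\text{if }(s,i,j)\in\Gamma,\\ 0&\text{if no edge joins }i\text{ and }s.\end{cases}$$

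This is the class of $E_\Gamma$ as a function of $(y_i,y_s)$, with all other tokens frozen. So it is constant on each group. A balanced edit multiplies the term of $\Gamma$ by

$$\exp\sum_{i<s}D\big(c_\Gamma(i,s)\big)(i,s),$$

which is also constant on each group. Hence (3) vanishes.

Now fix an input $\boldsymbol x$, a balanced edit and positions $t_1,\dots,t_k$. Add the reference context, extending the edit by zero. Let $g(p)$ be the value of $G$ at these positions when $\boldsymbol x$ has masses $p$.

Given a multi-index $\alpha$, take as new tokens one massless copy of each of $t_1,\dots,t_k$, followed by $\alpha_s$ copies of each token $s$. The inherited edit is balanced. By (W2) and (W3), the value of $G$ at the first $k$ new tokens is $g$ evaluated at the total masses of the copies. The coefficient (3) is therefore $\partial^\alpha g(0)$.

All derivatives of $g$ at zero thus vanish. By analyticity along rays, $g(\lambda p)=0$ for all $\lambda\ge0$ and $p\ge0$. Divide all masses by $\lambda$ and let $\lambda\to\infty$. The reference masses tend to zero, and (W1) and (W2) give the law for the original run. ∎

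### A.6 Proof of Proposition A.1

We obtain an admissible edit as a limit of balanced edits on a longer input.

Fix $\boldsymbol x$ and an admissible $\Delta$, and let $z_j^\Delta(t)$ be the edited states. For $c\in\mathcal S$, put $M(c)=\Delta_j$ if $c=[R_j]$, and $M(c)=0$ if there is no such $j$. By Lemma A.3 this is well defined, and $M(0)=0$.

Create tokens $(t,l)$ for $t\in[\tau]$ and levels $l=0,\dots,J$. Token $(t,l)$ has content $x(t)$ and mass $\lambda^{-l}$, where $\lambda>1$. Set $D(0)=0$. For $c\ne0$ and $0\le l<J$, set

$$
\begin{aligned}
D(c)\big((t,l),(s,l+1)\big)&=M(c)(t,s)+3(l+1)\log\lambda,\\
D(c)\big((s,l+1),(t,l)\big)&=M(c^\top)(t,s)+3(l+1)\log\lambda,
\end{aligned}
$$

with all other entries zero. Then $D(c^\top)=D(c)^\top$. By Lemma A.5, every law holds in this run, for every $\lambda$.

Let $\lambda\to\infty$. By (W4), all states and all scores $\rho_j$ remain bounded. There are two kinds of head.

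- Suppose $[R_j]\ne0$ and the query has level $l<J$. In (2), level $l+1$ has weight of order $\lambda^{2l+2}$. Level $l-1$, if present, has weight of order $\lambda^{2l+1}$, and all other levels have weight $O(1)$. So attention concentrates on level $l+1$, where the weights are proportional to $e^{\rho_j+\Delta_j(t,s)}$.
- Suppose $[R_j]=0$. Then the head is unedited, and attention concentrates on level $0$. In this case $\Delta_j=M(0)=0$ as well.

Induction on $j$ now gives

$$z_j(t,l)\to z_j^\Delta(t)\qquad\text{whenever }j+l\le J .$$

The inductive step uses only the limits of $z_{j-1}$ at levels $0$, $l$ and $l+1$. In particular, $z_J(t,0)\to z_J^\Delta(t)$. Every law passes to this limit by continuity. This proves Proposition A.1 and Theorem 4.1. ∎

## Appendix B. Remaining proofs for Section 4

### B.1 Proof of Corollary 4.2

Take two edits witnessing that a class of $T$ is essential. Extend both to $\hat T$ by matching equivalent heads and assigning zero to all other heads. By Theorem 4.1, they give different outputs for $\hat T$. They differ only on heads with the given coupling. So $\hat T$ has such heads, and their class is essential. The reverse inclusion is symmetric. ∎

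### B.2 Proof of Corollary 4.3

Fix an input and use the combined list of heads. Suppose the matrices $\Delta_1,\dots,\Delta_{j-1}$ produced by the rule satisfy the admissibility constraints. Extend them to an admissible edit.

The scores of heads $1,\dots,j$ do not depend on the extension. By Theorem 4.1, $P\rho_jP=P\rho_iP$ for every $0\le i<j$ equivalent to $j$. The rule therefore gives $\Delta_j=\Delta_i$. By induction, it produces an admissible edit, and Theorem 4.1 applies. ∎

### B.3 Proof of Proposition 4.4

(a) Fix a query token $u$ and define, over the heads of both models,

$$\Psi(v)=\big(e^{\langle q_j(u),k_j(v)\rangle}(f_j(v),1)\big)_j\in\mathbb R^N .$$

It takes values in the open convex cone $K=\prod_j\{(a,y):y>0,\ a/y\in V_j\}$. At a position holding $u$, the difference of the outputs is $G_u(\tau^{-1}\sum_s\Psi(x(s)))$. Here $G_u$ is analytic on $K$ and does not depend on the length.

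Let $\mathcal A$ be the affine hull of $\Psi(\mathbb R^d)$. Its direction space is spanned by partial derivatives of $\Psi$ at no more than $N$ points. Since $\tau-1\ge N$, the map

$$(v_2,\dots,v_\tau)\mapsto\tau^{-1}\Big(\Psi(u)+\sum_{s\ge2}\Psi(v_s)\Big)$$

is a submersion into $\mathcal A$ at some point. So $G_u$ vanishes on a nonempty relatively open subset of the convex set $\mathcal A\cap K$, and hence on all of it. This set contains the averages for every length.

(b) Let $\theta$ collect the weights of both models. Substitute $\boldsymbol x=\lambda\boldsymbol y$, and put $\mu_\alpha=\tau^{-1}\sum_sy(s)^\alpha$ for multi-indices $\alpha\ne0$.

The coefficient of $\lambda^k$ in $H_t-\hat H_t$ has the form $Q_k(y(t),\mu)$, where:

- $Q_k$ is a polynomial independent of $t$ and $\tau$;
- it is homogeneous of degree $k$ when $\mu_\alpha$ has degree $|\alpha|$;
- its coefficients are analytic in $\theta$.

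This follows by induction through (1). At $\lambda=0$, all tokens have the same state, independent of $\tau$. Composition with analytic maps preserves the stated form. Averaging over $s$ replaces $y(s)^\alpha$ by $\mu_\alpha$, and each averaged denominator has a positive constant term.

Agreement at length $\tau$ forces $Q_k=0$ for all $k<\tau$. To see this, make the invertible substitution $\mu_\alpha=(y(1)^\alpha+S_\alpha)/\tau$, where $S_\alpha=\sum_{s\ge2}y(s)^\alpha$. Products of at most $\tau-1$ of the $S_\alpha$ are linearly independent. Indeed, the monomial $y(2)^{\alpha_1}\cdots y(r+1)^{\alpha_r}$ occurs in $S_{\alpha_1}\cdots S_{\alpha_r}$ and in no other product with at most $r$ factors.

By Frisch's theorem [27], the ring of real-analytic germs along a compact cube is Noetherian. Apply this to the cube $\|\theta\|_\infty\le B$. The ideal generated by the coefficients of all the $Q_k$ is generated by those with $k<\tau_0(B)$, for some $\tau_0(B)$.

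Agreement at a length $\tau\ge\tau_0(B)$ therefore makes every $Q_k$ vanish. Analyticity in $\lambda$ gives agreement at all lengths. ∎

### B.4 Proof of Theorem 4.5

The function $e(\theta)=\int_{\mathcal X}\sum_t(H_t-\hat H_t)^2\,d\boldsymbol x$ is analytic, and $e(\theta)\le C\varepsilon$ for bounded weights. Let $\mathcal Z$ be its zero set. The Łojasiewicz inequality [28] states that on a compact set, $\min\{1,\operatorname{dist}(\theta,\mathcal Z)\}\le C|e(\theta)|^\gamma$ for some $C,\gamma>0$. Hence

$$\min\{1,\operatorname{dist}(\theta,\mathcal Z)\}\le C\varepsilon^\gamma\qquad\text{for }\|\theta\|_\infty\le B .$$

For small $\varepsilon$, there is thus $\theta'\in\mathcal Z$ within distance $C\varepsilon^\gamma<1$ of $\theta$. By Proposition 4.4(b), the two models at $\theta'$ agree at all lengths.

(a) By Corollary 4.3, the edited outputs coincide at $\theta'$. For weights bounded by $B+1$ and inputs in $\mathcal X$, all states lie in a fixed compact set, whatever the edit. The token-wise maps are Lipschitz there, and so are the softmax and $\mathcal E$.

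The edited outputs are therefore Lipschitz in $\theta$, uniformly over $\mathcal X$ and over $\Lambda$-Lipschitz rules. This proves (a) for small $\varepsilon$. For the remaining $\varepsilon$, it follows from boundedness after enlarging $C$.

(b) Irredundancy is an open condition on the weights. Nontriviality and inequivalence are witnessed by finitely many strict inequalities. Once they hold, all edits of $T$ are admissible, and essentiality is also witnessed by finitely many strict inequalities.

By compactness, $T$ is irredundant at $\theta'$ whenever $\varepsilon\le\varepsilon_0$. Corollary 4.2 matches its heads with distinct equivalent heads of $\hat T$ at $\theta'$. The couplings are Lipschitz in $\theta$, which gives the first estimate. The second follows from Weyl's inequality, since $\hat\rho^\circ_{\iota(j)}$ has rank at most $m_h$. ∎

### B.5 Proof of Proposition 4.6

By Montel's theorem and a diagonal argument, every subsequence has a further subsequence whose token-wise maps converge locally uniformly to analytic maps. These define a Transformer $\hat T$.

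Softmax averaging of bounded values is Lipschitz in the supremum norm, with a constant independent of the length. By induction, states and scores converge along this subsequence, uniformly over all inputs with tokens in $[0,1]^d$.

Fix such an input. Repeat its tokens nearly equally often to reach length $\tau_n$. By (W1), (W3) and the hypothesis, $H=\hat H$ on that input. So $T$ and $\hat T$ agree at all lengths.

Corollary 4.2 gives a head of $\hat T$ with coupling $\rho^\circ$. The stated minimum thus tends to zero along a further subsequence of every subsequence, and hence along the whole sequence. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Proposition 6.1

(a) The defining head is essential, since an edit can make it read any chosen token. Regard $\boldsymbol x$ as a $\tau\times d$ matrix. The coupling is $(P\boldsymbol x)(P\boldsymbol x)^\top$, which has rank $d$ for suitable inputs. Apply Corollary 4.2.

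(b) The $h$ defining heads are nontrivial, pairwise inequivalent and essential. Apply Corollary 4.2.

(c) Let $T$ be the defining model, with $L$ equivalent nontrivial heads. Suppose $\hat T$ represents the same target with depth at most $L-1$.

Use tokens indexed $0,\dots,L$, followed by $n$ padding tokens. All have content zero except $x(L)=\xi$. Put $\kappa(t)=t+1$ for $t<L$ and $\kappa(t)=t$ otherwise. Give every nontrivial head the edit $\lambda\mathbf 1[s=\kappa(t)]$, which is admissible.

Let $\lambda\to\infty$. By (W4), each nontrivial head then reads only position $\kappa(t)$. The output of $T$ at position $0$ becomes $\xi$. By Theorem 4.1, so does that of $\hat T$.

Next let $n\to\infty$. The padding tokens share one state, and by (W4) they receive all the weight of every trivial head in the limit. By induction on $\ell$, the states of $\hat T$ after layer $\ell$ converge, and their limits are independent of $\xi$ at the padding tokens and at positions $t<L-\ell$.

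Taking $\ell=L-1$ shows that the limiting output at position $0$ is independent of $\xi$. This is a contradiction. ∎

### C.2 Proof of Proposition 6.2

Suppose the masked models agree at infinitely many lengths. By analyticity and causality, they agree on all inputs of all lengths.

Feed them $n$ consecutive copies of an input $\boldsymbol x$. As $n\to\infty$, the states in the last copy converge to the unmasked states on $\boldsymbol x$. This follows by induction on the heads: after division by $n$, the numerator and denominator of each attention average are Cesàro means of convergent sequences, up to $o(1)$. Hence the unmasked models agree.

Conversely, suppose the unmasked models agree at infinitely many lengths, and let $\Delta$ be admissible. Since no head is trivial, the edit

$$\Delta_j(t,s)-\lambda\mathbf 1[s>t]$$

is also admissible. Apply Theorem 4.1 and let $\lambda\to\infty$. Both conclusions of the theorem pass to the masked runs. The case $\Delta=0$ shows that the masked models agree. ∎
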